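\documentclass[9pt,technote]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\bl{{\boldsymbol l}}
\def\lg{\log_2}

\begin{document}
\title{Limit Codes for Maximal Redundancy: Linear Time from Unsorted One-Word Integers, Output-Sensitive Time from Sorted Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among binary prefix codes with minimum maximum pointwise redundancy, Baer singled out those that minimize $d$th exponential redundancy for all large $d$ and, subject to this, the variance of codeword length. His algorithm finds one in $O(n)$ time from $n$ sorted weights. Two new deterministic algorithms are given for this problem. From sorted weights, the first finds the number of codewords of each length in $O(k^2\log^2 n)$ time, where $k$ is the number of distinct lengths. This is $O(\log^4 n)$ when all weight ratios are polynomial in $n$. The second finds the code from unsorted weights in $O(n)$ time on a word RAM, provided the weights are one-word integers, or floating-point numbers with polynomially bounded exponents. In the worst case, a deterministic algorithm must read $\Omega(k^2)$ sorted weights, and one that only compares mantissas needs $\Omega(n\log n)$ comparisons on unsorted weights, even if it is given the exponents. Extensions to $b$-redundancy are included.
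\end{abstract}

\section{Introduction}

Consider $n\ge2$ symbols with positive weights $p_1,\ldots,p_n$, proportional to their probabilities. A binary prefix code for them can be identified with its vector $\bl$ of integer codeword lengths, which is subject only to the Kraft inequality
$$\sum_i 2^{-l_i}\le 1 .$$

Huffman~\cite{Huff} minimized the average redundancy of such a code, Nath~\cite{Nath} proposed an exponential average with a parameter $d$, and Drmota and Szpankowski~\cite{DrSz} minimized the maximum. Baer~\cite{Baer} placed these problems, along with Campbell's~\cite{Camp}, in a family with two parameters $(b,d)$. Ordinary redundancy corresponds to $b=0$ and the maximum to $d\to+\infty$. Since many codes can share the least maximum, he asked for one that is optimal for every large $d$ and has the least variance among such codes. We call this a {\it limit code}. His main result is an algorithm that finds a limit code in $O(n)$ time from sorted weights. It rests on a theorem that two numbers per tree node suffice to resolve ties.

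Gawrychowski and Gagie~\cite{GaGa} later minimized the maximum in $O(n)$ time without sorting, but their method does not address the other requirements on a limit code. For these, the best method known to us is to sort and then apply Baer's algorithm. For integer weights and general word size, this takes $O(n\log\log n)$ deterministic time~\cite{Han} or $O(n\sqrt{\log\log n})$ expected time~\cite{HaTh}; see~\cite{Dom} for the present state of integer sorting. For the related Huffman problem with $k$ distinct lengths, Belal and Elmasry~\cite{BeEl} use $O(9^k\log^{2k}n)$ comparisons on sorted weights, and Barbay~\cite{Barb} reduces the amount of sorting on favorable unsorted inputs.

Here we improve Baer's result in two ways while keeping all of its guarantees. For sorted input and $b\ge0$, the lengths of a limit code can be described in $O(k^2\log^2n)$ time, so most weights are never read when $k$ is small. For unsorted one-word integer weights and $b=0$, a limit code can be found in deterministic $O(n)$ time for every word size. The second result extends to other $b$ if the ideal lengths are supplied in a suitable word format. For $-1<b<0$, both algorithms use real arithmetic and the first takes $O(k^3\log^3n)$ time.

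Section~\ref{back} defines limit codes. Section~\ref{ties} describes the order in which tree nodes are merged, with a tie rule valid for all $b>-1$. Sections~\ref{sorted} and~\ref{unsorted} give the two algorithms. Section~\ref{bounds} gives lower bounds, and Section~\ref{conclusion} lists what remains open.

\section{Background: The limit of exponential Huffman coding}
\label{back}

Fix $b\in(-1,+\infty)$ and give symbol $i$ the {\it key}
$$u_i=\frac{\lg p_i}{1+b}.$$
Up to a constant independent of $i$ and $\bl$, the pointwise $b$-redundancy of symbol $i$ is $u_i+l_i$. For $d>0$, minimizing the $d$-average $b$-redundancy of~\cite{Baer} is therefore the same as minimizing
$$C_d(\bl)=\sum_i p_i\,2^{d(u_i+l_i)} .$$
Only the finitely many length vectors of full binary trees can be optimal.

A finite sum of exponentials in $d$ is either identically zero or of constant sign for large $d$. We order such sums by this eventual sign. The codes optimal for all large $d$ are then exactly those whose function $C_d$ is least. The leading term of $C_d$ shows that they minimize maximal $b$-redundancy and, subject to that, the probability of attaining it. They all have the same function $C_d$, so differentiation at $d=0$ shows that they have the same mean length. A limit code is thus a lexicographic minimizer of
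\begin{equation}
\Bigl(C_d(\bl),\ \sum_i p_i l_i^2\Bigr).
\label{obj}
\end{equation}

We use an algebraic Huffman procedure in the manner of Knuth~\cite{Knu} and Baer~\cite{Baer}, based on the exponential merge rule of~\cite{HKT,Park,Humb}. It serves to define the code; our algorithms do not run it. If $x$ is a tree on some of the symbols, with symbol $i$ at depth $\delta_i$, put
$$\Phi_x(d)=\sum_{i\in x}p_i2^{d(u_i+\delta_i)},\qquad \Lambda_x=\sum_{i\in x}p_i\delta_i .$$
Order trees lexicographically by $(\Phi_x,\Lambda_x)$. Give the symbols {\it ranks} $1,\ldots,n$ in nondecreasing order of weight.

\begin{center}{\bf Procedure Defining the Limit Code}\end{center}
\begin{enumerate}
\item Begin with one single-leaf tree per symbol.
\item Remove the two least trees and insert the tree having them as children. Equal leaves are removed in order of rank, and equal internal nodes in order of creation.
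\item Repeat until one tree remains.
\end{enumerate}
A leaf never ties with an internal node, since only leaves have $\Lambda=0$. Let $x_1,\ldots,x_{2n-1}$ list the nodes in order of removal, with the root last. The {\it position} of $x_m$ is $m$. The $t$th internal node created, $y_t$, has children $x_{2t-1}$ and $x_{2t}$.

\begin{lemma}
\label{huff}
The procedure yields a limit code. The list $x_1,\ldots,x_{2n-1}$ is nondecreasing, and the internal nodes occur in it in the order $y_1,y_2,\ldots$.
\end{lemma}

\begin{IEEEproof}
A tree $x$ attached at depth $h$ contributes
$$\bigl(2^{dh}\Phi_x,\ \Phi_x(0)h^2+2\Lambda_xh\bigr)$$
to (\ref{obj}), apart from a term independent of $h$. Suppose that $x\le y$ are attached at depths $h<h'$. Exchanging them changes the first coordinate by $(2^{dh'}-2^{dh})(\Phi_x-\Phi_y)\le0$. If this is zero, then $\Phi_x=\Phi_y$, and the second coordinate changes by $2(h'-h)(\Lambda_x-\Lambda_y)\le0$. Hence some best completion of the current forest has the two least trees as a deepest pair of siblings. Optimality follows by induction.

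If the pairs of two trees sum to $(\Phi,\Lambda)$, their parent has the pair $(2^d\Phi,\Lambda+\Phi(0))$. This exceeds the pair of each child, so the list is nondecreasing. It is also an increasing function of $(\Phi,\Lambda)$, so $y_1\le y_2\le\cdots$.
\end{IEEEproof}

\section{Ties and the merge order}
\label{ties}

Define the key of a node by $\kappa(x)=\max_{i\in x}(u_i+\delta_i)$. Let $\gamma=2^{-(1+b)}$, and let $\sigma(x)$ be the sum of $\gamma^{\delta_i}$ over the symbols attaining this maximum. The leading term of $\Phi_x$ is $\sigma(x)2^{(1+b+d)\kappa(x)}$, so keys are nondecreasing along the list. Consequently
\begin{equation}
\kappa(y_t)=\kappa(x_{2t})+1,\qquad
\sigma(y_t)=\gamma\sum_x\sigma(x),
\label{merge}
\end{equation}
where the sum is over the children of $y_t$ with key $\kappa(x_{2t})$. The first equation is Golumbic's merge rule~\cite{Gol}.

The pair $(\kappa,\sigma)$ is equivalent to the pair kept by Baer. Theorem~1 of~\cite{Baer} asserts that nodes tied in this pair are tied in every term of $\Phi$. For negative $b$ this can fail. With $b=-1/2$ and weights $(6,6,4,3,3)$, the second merge produces $\Phi=6\cdot36^d+4\cdot32^d$, while a leaf of weight $6$ has $\Phi=6\cdot36^d$. We use instead a rule that holds for all $b>-1$.

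For real $v$, let $L(v)$, $I(v)$ and $N(v)$ count the leaves, the internal nodes and all nodes with key at most $v$. Let $L^-$, $I^-$ and $N^-$ count those with key less than $v$. By (\ref{merge}), $I(v)=\lfloor N(v-1)/2\rfloor$, and likewise for $I^-$. Thus
\begin{equation}
\begin{aligned}
N(v)&=L(v)+\lfloor N(v-1)/2\rfloor,\\
N^-(v)&=L^-(v)+\lfloor N^-(v-1)/2\rfloor .
\end{aligned}
\label{count}
\end{equation}
Call a node {\it light} if $\sigma<1$, and let $\lambda(v)$ be the number of light nodes of key $v$. Leaves have $\sigma=1$ and are not light.

\begin{lemma}
\label{tie}
The nodes of key $v$ are listed in the following order: light nodes, leaves, and the other internal nodes. Moreover:
\begin{enumerate}
\item If $b>0$, then $\lambda(v)=I(v)-I^-(v)$.
\item If $b\le0$, then $\lambda(v)\le1$.
\item If $b=0$, then $\lambda(v)=1$ exactly when $I(v)>I^-(v)$ and either $N^-(v-1)$ is odd or $\lambda(v-1)=1$.
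\end{enumerate}
\end{lemma}

\begin{IEEEproof}
A leaf of key $v$ has $\Phi=2^{(1+b+d)v}$ and $\Lambda=0$. A light node of that key has smaller $\Phi$. Any other internal node of that key has $\Phi$ at least as large and $\Lambda>0$. This proves the ordering.

If $b>0$, then $\gamma<1/2$, and the Kraft inequality makes every internal node light.

If $b\le0$, use induction on the key. Suppose $y_t$ has key $v$ and is not the first internal node of that key. Then $x_{2t-2}$, $x_{2t-1}$ and $x_{2t}$ all have key $v-1$. By induction the last two are not light, so $\sigma(y_t)\ge2\gamma\ge1$.

If $b=0$, then $\gamma=1/2$ and $\sigma\le1$ for every node. An internal node is therefore light unless its children have equal keys and neither is light. The first internal node of key $v$ has a child of key less than $v-1$ if $N^-(v-1)$ is odd. Otherwise its children are the first two nodes of key $v-1$. This gives the last assertion.
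\end{IEEEproof}

It follows that the leaf of rank $i$, with key $v$, has position
\begin{equation}
\pi(i)=i+\lfloor N^-(v-1)/2\rfloor+\lambda(v).
\label{pos}
\end{equation}
For $b\ge0$, this position can be found by counting leaves, with no sums of weights. This is the property that our algorithms exploit.

Positions determine lengths in the way familiar from Huffman trees~\cite{Gall,MoKa}. Let $c(m)$ be the number of ranks $i$ with $\pi(i)\le m$, and set
\begin{equation}
m_0=2n-1,\qquad m_{j+1}=2\bigl(m_j-c(m_j)\bigr).
\label{down}
\end{equation}
The nodes of depth at least $j$ are exactly $x_1,\ldots,x_{m_j}$. Indeed, if this holds for $j$, then the internal nodes among them are $y_1,\ldots,y_{m_j-c(m_j)}$, whose children are $x_1,\ldots,x_{m_{j+1}}$. So the symbols with length at least $j$ are those of ranks $1,\ldots,c(m_j)$.

For example, take Baer's weights $(8,4,3,2,2)$ with $b=0$. The leaf positions are $1,2,3,4,7$. Then (\ref{down}) gives $m_j=9,8,6,4,0$ and $c(m_j)=5,5,4,4,0$, so $\bl=(1,3,3,3,3)$.

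{\it Level} $e$ consists of the nodes whose keys have integer part $e$. Its size is $a_e=N^-(e+1)-N^-(e)$. Let $E\le2n-1$ be the number of nonempty levels, and let $k$ be the number of distinct lengths in the code.

\begin{lemma}
\label{levels}
Each level contains nodes of at most two depths. At most $3k$ levels contain leaves, and $E=O(k\log n)$. Given the levels containing leaves, in order and with their leaf counts, all nonempty levels and their sizes can be found in $O(E)$ time.
\end{lemma}

\begin{IEEEproof}
If $x$ is at least two deeper than $z$, then the parent of $x$ precedes $z$ in the list. Hence $\kappa(z)\ge\kappa(x)+1$, which proves the first assertion.

For $j\ge1$, the first two nodes of depth $j$ are siblings. If the second has key $v$, their parent has key $v+1$ and follows every node of depth $j$. All nodes of depth $j$ except the first therefore have keys in $[v,v+1]$. So each depth meets at most three levels.

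Across a run of levels without leaves, $L^-$ has a constant value $c$. By (\ref{count}), the quantity $\Delta=2c-N^-(e)$ lies in $[0,2n]$ and becomes $\lceil\Delta/2\rceil$ at each step. It is constant after $\lceil\lg 2n\rceil$ steps, and the remaining levels of the run are empty. Thus $E=O(k\log n)$.

To find the sizes, evaluate (\ref{count}) at successive integers. After an empty level, skip to the next level containing leaves; by (\ref{merge}), the levels skipped are empty.
\end{IEEEproof}

An empty level can be deleted by subtracting one from all higher keys. This preserves the order of keys, their ties, and (\ref{merge}), since $x_{2t}$ and $y_t$ lie in adjacent nonempty levels. Lemma~\ref{tie} and (\ref{count})--(\ref{down}) therefore remain valid for the relabeled list. From now on the nonempty levels are $1,\ldots,E$. The root is alone in its level, so $a_E=1$.

\section{Minimization for sorted weights}
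\label{sorted}

Suppose the keys are in a sorted array. We charge unit time for integer arithmetic, for taking the integer part of a key, and for comparing the fractional parts of two keys. When $b=0$, the last two operations read the binary exponent of a weight and compare two mantissas. The output is the number of codewords of each length, which determines the length at every rank.

\begin{center}{\bf Procedure for Sorted Weights}\end{center}
\begin{enumerate}
\item Find the boundaries between levels in the array by binary search, and number the levels using Lemma~\ref{levels}.
\item Set $c=n$ and evaluate $\pi(n)$.
\item Follow (\ref{down}) until $m_j=0$. If $\pi(c)\le m_j$, then $c(m_j)=c$. Otherwise find $c(m_j)$ by binary search on $\pi$, make it the new $c$, and store $\pi(c)$ if $c>0$.
\end{enumerate}

\begin{theorem}
\label{thsorted}
From sorted keys, the number of codewords of each length in a limit code can be found deterministically in $O(k^2\log^2n)$ time if $b\ge0$. For $-1<b<0$, $O(k^3\log^3n)$ time suffices with unit-cost real arithmetic. Here $k$ is the number of distinct lengths in the code found.
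\end{theorem}

\begin{IEEEproof}
Step~1 takes $O(k\log n)$ time. By Lemma~\ref{levels}, Step~3 has $O(E)$ iterations. The value of $c$ changes once per distinct length, so $\pi$ is evaluated $O(k\log n)$ times. It remains to bound the time for one evaluation.

Let $\theta$ be the fractional part of the key of rank $i$. Two binary searches in each level containing leaves give $L(e+\theta)$ and $L^-(e+\theta)$ for all $e$. Starting from zero at level $0$, (\ref{count}) then gives all $N(e+\theta)$ and $N^-(e+\theta)$. If $b\ge0$, Lemma~\ref{tie} gives each $\lambda(e+\theta)$ in constant time. Thus (\ref{pos}) is evaluated in $O(k\log n)$ time.

For $b<0$, the values of $\lambda$ need more work. For $N^-(v)\le m\le N(v)$, let $G(v,m)$ be the sum of $\sigma$ over the nodes of key $v$ among $x_1,\ldots,x_m$. By Lemma~\ref{tie}, the number of leaves in this sum is
$$\alpha=\min\bigl\{L(v)-L^-(v),\ \max\{0,\,m-N^-(v)-\lambda(v)\}\bigr\}.$$
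There are $t=m-L^-(v)-\alpha$ internal nodes among $x_1,\ldots,x_m$, so (\ref{merge}) gives
$$G(v,m)=\begin{cases}\alpha+\gamma\,G(v-1,2t)&\text{if }t>I^-(v),\\ \alpha&\text{otherwise.}\end{cases}$$
Now $\lambda(v)=1$ exactly when $I(v)>I^-(v)$ and $\gamma\,G(v-1,2I^-(v)+2)<1$. This test uses only $\lambda(v-1),\lambda(v-2),\ldots$ and takes $O(E)$ time. Working upward through the levels, we evaluate $\pi(i)$ in $O(k^2\log^2n)$ time.
\end{IEEEproof}

Each level has at most two depths, so $k=O(\log n)$ when $b$ is fixed and $\max p_i/\min p_i\le n^{O(1)}$. For $b\ge0$ the time is then $O(\log^4n)$. If such weights are kept in a balanced search tree with access by rank, the code can be recomputed in $O(\log^5n)$ time after any insertion or deletion. For comparison, Huffman codes with polynomially bounded counts can be maintained in $\widetilde O(n^{3/4})$ amortized time~\cite{SeSe}.

\section{Minimization for unsorted weights}
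\label{unsorted}

We now use the standard word RAM with multiplication and word size $w\ge\lg 2n$. Each key is given by its integer part $e_i$ and a word $f_i$, where the $f_i$ compare exactly as the fractional parts do. When $b=0$, these are the exponent and mantissa of $p_i$.

We need the splitting theorem of Han and Thorup~\cite{HaTh}, in the form stated in \cite[Theorem~1.4]{Dom}: {\it any $r\le2^w$ words can be partitioned, deterministically in $O(r)$ time, into a sequence of groups such that each element of a group is smaller than each element of the next, and each group has at most $\sqrt r$ elements or consists of equal elements.}

The plan is to split the fractional parts into small groups and sort a group only when it is needed, as in deferred data structures~\cite{KMR,Barb}. With many levels, however, the procedure of Section~\ref{sorted} could visit every group. We therefore cut the levels into bands that pass short lists to one another, a device also used for dynamic Huffman coding in~\cite{SeSe}. The main task is to produce each of these lists in sorted order while leaving most of its band unsorted.

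\subsection{Bands}

Form the bands from the bottom up. If the previous band ended at level $e_0$ (initially $e_0=0$), let $M_t=a_{e_0+1}+\cdots+a_{e_0+t}$. End the new band at $e_1=e_0+T$, where $T\ge1$ is least with $a_{e_0+T}\le M_T^{3/4}$. Such a $T$ exists because $a_E=1$. For $1\le t<T$, concavity gives
$$M_t^{1/4}-M_{t-1}^{1/4}\ge\frac{a_{e_0+t}}{4M_t^{3/4}}>\frac14 .$$
Writing $M=M_T$, we obtain
\begin{equation}
T\le4M^{1/4}+1,\qquad a_{e_1}\le M^{3/4}.
\label{band}
\end{equation}
The values of $M$ over all bands sum to $2n-1$.

Call level $e_0$ the {\it base} of the band. Each even position in the base gives a node in the next level, so $a_{e_0}\le2a_{e_0+1}+1\le3M$. The band and its base together have at most $4M$ nodes. The {\it items} of the band are its leaves and the nodes of its base.

A level is {\it resolved} once its nodes have been listed in order, each with its fractional part and its $\sigma$. For $b\ge0$, we store only whether the node is light in place of $\sigma$. The proof of Lemma~\ref{tie} shows how to get this bit from the children. The empty level $0$ is resolved at the outset.

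To {\it trace} a fractional part $\theta$ is to list the nodes of keys $e+\theta$, for $e_0<e\le e_1$, with their values of $\sigma$. Suppose we know the base nodes of key $e_0+\theta$, the numbers $N^-(e+\theta)$ for $e_0\le e\le e_1$, and the number of leaves of each key $e+\theta$ in the band. Then we can trace $\theta$ from the base upward. Each even position among the nodes of key $v-1$ gives an internal node of key $v$, by (\ref{merge}). The leaves of key $v$ are inserted after the light nodes, and the resulting list begins at position $N^-(v)+1$.

A trace also yields every $\lambda(e+\theta)$ in the band. It takes $O(T+z_\theta)$ time, where $z_\theta$ counts the nodes of the band and base with fractional part $\theta$. Since $\sum_\theta z_\theta\le4M$,
\begin{equation}
\text{tracing $r$ distinct values takes $O(rT+M)$ time.}
\label{trace}
\end{equation}

\subsection{Sweeps}

A {\it sweep} of a band keeps counters $\nu_{e_0},\ldots,\nu_{e_1}$, initially $\nu_e=N^-(e)$, and inserts the items one at a time. Inserting an item of level $e$ increments $\nu_e$. Whenever an increment makes $\nu_e$ even and $e<e_1$, the counter $\nu_{e+1}$ is incremented in turn. A similar carry process is used for Kraft sums in~\cite{GaGa}.

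After each insertion, for $e_0<e\le e_1$,
$$\nu_e=L^-(e)+\#\{\text{inserted leaves of level }e\}+\lfloor\nu_{e-1}/2\rfloor .$$
Suppose the inserted items are exactly those with fractional part at most $\theta$. Comparison with (\ref{count}) shows that $\nu_e=N(e+\theta)$ for all $e$, {\it whatever the order of insertion}. The same holds for $N^-$ and fractional parts less than $\theta$. Each $\nu_e$ rises by $a_e$ in total, so a sweep takes $O(M)$ time.

\begin{center}{\bf Procedure for Unsorted Weights}\end{center}
\begin{enumerate}
\item Order the symbols by $e_i$ alone. Find the levels and bands.
\item For each band, from the bottom up, resolve its top level:
\begin{enumerate}
\item Group the items by fractional part, using three successive rounds of splitting.
\item Sweep the groups in order, taking each group's items in any order. Mark the groups during which $\nu_{e_1}$ changes, and sort them.
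\item Sweep again. In marked groups, insert items with equal fractional part $\theta$ as one batch, and trace $\theta$ if the batch changes $\nu_{e_1}$.
\end{enumerate}
\item Follow (\ref{down}). Find each $c(m_j)$ by binary search on $\pi$ among the leaves of the level containing position $m_j$, using only that level's band and base.
\item Assign the lengths by selection within each level.
\end{enumerate}

\begin{theorem}
\label{thunsorted}
Let the keys be given in any order as pairs $(e_i,f_i)$, with $\max e_i-\min e_i\le n^{O(1)}$. For $b\ge0$, the lengths of a limit code can be found deterministically in $O(n)$ time on the word RAM. The same holds for $-1<b<0$ if $\gamma$ is given and real addition, multiplication and comparison take unit time. For $b=0$, the $O(n)$ bound also holds for arbitrary positive one-word integer weights.
\end{theorem}

\begin{IEEEproof}
Step~1 takes $O(n)$ time by radix sort and Lemma~\ref{levels}. For integer weights, $e_i$ is the index of the highest set bit, found in constant time~\cite{FrWi}, and $f_i$ is obtained by a shift. In this case $0\le e_i<w$. We put the symbols in buckets by $e_i$, initialize each bucket on first use, and record the occupied buckets in a one-word mask. Repeatedly extracting the mask's highest bit orders the buckets in $O(n)$ time for any $w$.

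We next show that Steps~2 and~3 take $O(M)$ time per band.

Step~2a takes $O(M)$ time. Afterward, each group either has at most $(4M)^{1/8}$ items or has only one fractional part and needs no sorting. By (\ref{band}), at most $M^{3/4}$ groups are marked in Step~2b, so sorting them takes $O(M^{7/8}\log 2M)$ time.

In Step~2c, the counters just before the batch for $\theta$ equal $N^-(e+\theta)$. They can be recovered after the batch by logging its increments. The batch itself supplies the other data for a trace. The batch changes $\nu_{e_1}$ exactly when some node has key $e_1+\theta$, and every such $\theta$ lies in a marked group. The traces therefore list all of level $e_1$ in order, which resolves the base of the next band. At most $M^{3/4}$ values are traced. By (\ref{band}) and (\ref{trace}), this takes $O(M^{3/4}T+M)=O(M)$ time.

For Step~3, distribute the leaves of the band into one array per level, in group order. This takes $O(M)$ time. The leaves from one group form a piece of the array that occupies the correct range of ranks. When an entry is first read, we sort its piece, unless the piece is already sorted or its group has only one fractional part. We can thus read the leaf of any given rank in $O(M^{1/8}\log 2M)$ time.

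The positions $m_j$ decrease, so their levels are found by one downward scan. If $m_j>0$, then $x_{m_j}$ has depth exactly $j$. By Lemma~\ref{levels}, at most $2T$ of these nodes lie in the band. If $x_{m_j}$ lies in level $e$, then $L^-(e)\le c(m_j)\le L^-(e+1)$. The binary searches in the band therefore evaluate $\pi$ a total of $O(T\log 2M)$ times.

To evaluate $\pi(i)$, read the fractional part $\theta$ of the leaf of rank $i$. Search for $\theta$ in the resolved base and in each of the $T$ leaf arrays, using $O(T\log 2M)$ reads. Starting from the base, (\ref{count}) gives every $N^-(e+\theta)$ in the band. If $\theta$ has not yet been traced for this band in Step~3, trace it and store its values of $\lambda$ in a list. Then apply (\ref{pos}).

There are $O(T^2\log^2 2M)$ reads in all, and they take $O(M^{5/8}\log^3 2M)$ time. Scanning the list of traced values takes $O(T^2\log^2 2M)$ time in all. By (\ref{trace}), the traces take $O(T^2\log 2M+M)$ time. Each of these bounds is $O(M)$, and summing over bands gives $O(n)$.

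Finally, the leaves of a level have at most two lengths, and the numbers $c(m_j)$ give the rank separating them. One linear-time selection~\cite{BFPRT} per level completes Step~4.
\end{IEEEproof}

The bound on the range of the $e_i$ is used only to order them in Step~1, and it can be dropped if that order is supplied. Dropping it outright would give linear-time integer sorting, which is open~\cite{Dom}. Indeed, if the keys are distinct even integers, the lengths by rank are $n-1,n-1,n-2,\ldots,1$, and these reveal the order of all but the two smallest keys.

\section{Bounds}
\label{bounds}

Maximal redundancy alone can be minimized with $O(n)$ comparisons of fractional parts, by the median search of~\cite{GaGa}. We show that limit codes cannot, so Theorem~\ref{thunsorted} must do more with the $f_i$ than compare them. The same inputs show that the factor $k^2$ in Theorem~\ref{thsorted} is needed.

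We start from a rounding process like that of the generalized Shannon code~\cite{DrSz}. Let $\bl^0$ satisfy the Kraft inequality, with every $l_i^0\ge2$. Take $u_i=\theta_i-l_i^0$ with distinct $\theta_i\in(0,1)$. Call $2^{-l_i^0}$ the {\it size} of symbol $i$, and call one minus the total size the {\it slack}.

A limit code $\bl$ has $u_i+l_i<1$ for all $i$, because $\bl^0$ does. Thus $\bl\le\bl^0$. Let $S=\{i:l_i<l_i^0\}$ be the set of {\it shortened} symbols. A set can be shortened by some code exactly when its total size is at most the slack. The terms of $C_d$ that grow with $d$ are $p_i2^{d\theta_i}$ for $i\notin S$. Minimizing them in order of growth gives the following rule for $S$: scan the symbols by decreasing $\theta_i$, and whenever a symbol's size is at most the remaining slack, shorten it and subtract its size from the slack.

\begin{theorem}
\label{thlower}
Fix $b>-1$. Let $s\ge2$, let $g\ge2$ be a power of two, and put $n=sg+s(s+3)/2+3$. Every deterministic algorithm for limit codes has the following worst-case costs, attained on inputs with $n$ symbols and $s\le k\le2s+6$.
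\begin{enumerate}
\item On sorted input, it reads at least $s(s+1)/2=\Omega(k^2)$ keys, even if it outputs only the number of codewords of each length.
\item On unsorted input, if it is given the integer parts and accesses fractional parts only by comparing them with one another, it makes at least $g\lg(s!)$ comparisons. For $g=s$, this is $\Omega(n\log n)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\eta=2^{-s-3}/g$. For $1\le t\le s$, take a {\it marker} $z_t$ of size $2^{-t-2}$ and a {\it block} $B_t$. The block consists of one {\it filler} of each size $2^{-t-3},\ldots,2^{-s-3}$ and $g$ {\it grains} of size $\eta$, so its total size is also $2^{-t-2}$. Add three symbols of sizes $1/4$, $2^{-s-1}$ and $\eta$. There are $n$ symbols, and the slack is $1/4-\eta$.

Put $B_t$ in slot $2t-1$, $z_t$ in slot $2t$, and the three added symbols in slot $2s+1$. Give symbol $i$ in slot $h$ the fractional part
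$$\theta_i=1-\frac{h+i/(n+1)}{2s+2}.$$
The scan then visits $B_1,z_1,\ldots,B_s,z_s$ in this order. By induction, every symbol of $B_t$ is shortened, leaving slack $2^{-t-2}-\eta$, and $z_t$ is not shortened. The markers thus have $s$ distinct lengths. The leaves occupy $s+3$ levels, so $k\le2s+6$.

Each marker misses being shortened by only $\eta$, the smallest size. So if a nonempty subset of $B_t$ is moved after $z_t$, and nothing else before $z_t$ changes, then $z_t$ is shortened.

For the first assertion, suppose a filler of $B_t$ is not read. Lower its fractional part to just below that of $z_t$. It passes no symbol of its own size, so it keeps its rank and only its entry in the sorted array changes. The algorithm assigns $z_t$ the same length as before, which is now wrong. Hence all $s(s+1)/2$ fillers must be read.

For the second, distribute the $sg$ labeled grains among the blocks in every way that puts $g$ in each. This gives $(sg)!/(g!)^s\ge(s!)^g$ inputs with the same integer parts. Suppose two of them produce the same sequence of comparison outcomes. Form a third input by taking the coordinatewise minimum of their vectors $(\theta_i)$. Its fractional parts are still distinct. Any inequality $\theta_i<\theta_j$ that holds in both inputs holds in the third, so all three produce the same output.

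Let $B_t$ be the first block in which the two inputs differ. In the third input, everything before $B_t$ is unchanged, while $B_t$ retains only the symbols common to its two versions. Thus $z_t$ must be shortened in the third input and not in the others, a contradiction. There are therefore at least $(s!)^g$ distinct sequences of binary outcomes.
\end{IEEEproof}

Theorem~\ref{thsorted} has no analogue at any finite $d\ge0$. There the linear time of the Huffman-like algorithms in~\cite{Baer} is optimal, even for codes with few lengths.

\begin{theorem}
Fix $b>-1$ and $0\le d<+\infty$, and let $n=2^h+2$ with $h\ge1$. Every deterministic algorithm minimizing $d$-average $b$-redundancy for sorted, unnormalized real weights reads at least $n-2$ weights on some input that has an optimal code with at most three distinct lengths.
\end{theorem}

\begin{IEEEproof}
Put $q_i=p_i^{(1+b+d)/(1+b)}$. The cost is $\sum_iq_i2^{dl_i}$, or $\sum_iq_il_i$ if $d=0$. It is minimized by repeatedly replacing the two least weights $q,q'$ with $2^d(q+q')$~\cite{Huff,HKT,Park,Humb}. Take $2^h$ distinct values $q_i\in(1,2)$ with sum $Q$, and two more equal to $2^{dh}Q$. The small weights merge into a complete tree of height $h$, which ties with the two large weights. Either way of breaking the tie gives at most three lengths.

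If one small weight is decreased slightly, this tree is attached at depth two. If it is increased slightly, the tree is attached at depth one. As a function of that weight, the optimal cost therefore has different slopes on the two sides. The cost of a fixed code is affine in the weight, so no code is optimal for the original input and both perturbations. The perturbations preserve sorted order, so every small weight must be read.
\end{IEEEproof}

\section{Conclusion}
\label{conclusion}

In the limit $d\to+\infty$, the position of a leaf in the merge order is determined by leaf counts and a simple tie rule. For ordinary redundancy, this gives a code with all the properties sought by Baer in $O(k^2\log^2n)$ time from sorted weights, and in $O(n)$ time from unsorted one-word integer weights. The second bound is optimal. The first is within a factor $O(\log^2n)$ of the deterministic lower bound in Theorem~\ref{thlower}.

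It remains to close that gap and to obtain the same sorted-input bound for negative $b$. Our methods do not give linear time on unsorted integer weights for finite $d$, where the position of a leaf depends on sums of weights. We also do not know whether alphabetic limit codes can be found in linear time.

\end{document}
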